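# A LIGHT CONE AND THE INFINITE-ORDER LIMIT FOR THE DYNAMICAL TREE TENSOR APPROXIMATION OF SCHRÖDINGER EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical approximation in the hierarchical Tucker (HT) and tensor-train (TT) formats is defined by a projection that involves all modes of the tensor at once. We show that for Schrödinger equations whose interactions have finite range on the underlying tree, it is nevertheless equivalent to a system of differential equations of the same finite range. This yields a Lieb–Robinson bound that is independent of the order, the ranks and the mode sizes. If the interactions have fixed range and strength $J$, and the singular values of a solution stay above $\rho$, then perturbations of this solution spread with speed $O(J/\rho)$. For nearest-neighbour interactions the speed is $O(J/(\rho(1+|\log\rho|)))$. Explicit HT and TT examples attain both dependences on $\rho$. On infinite trees we obtain a unique solution for as long as its singular values stay uniformly positive. It is the limit of finite-order approximations that have locally convergent data and exist on the same time interval. For nearest neighbours, uniqueness persists when the singular values within distance $R$ are at least $c/R$, and it can fail for $c/(R\log^3R)$. Under a singular value gap, we also bound the error in local observables with constants in which the order enters only through $J$.

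**Key words.** Dynamical low-rank approximation, time-dependent variational principle, hierarchical Tucker format, tensor trains, Lieb–Robinson bound, thermodynamic limit.

**AMS subject classifications.** 15A69, 65L05, 34A33, 82C10

## 1. Introduction

This work concerns the Schrödinger equation

$$i\dot A(t)=H(t)A(t),\qquad A(t)\in\mathbb C^{n_1\times\cdots\times n_d},\tag{1.1}$$

where $H$ is a sum of local Hermitian terms and the order $d$ is large or infinite. Let $\mathcal M$ be a manifold of HT or TT tensors of fixed rank, and let $P_Y$ be the orthogonal projector onto its tangent space at $Y$. The dynamical approximation [9, 12] replaces (1.1) by

$$i\dot Y(t)=P_{Y(t)}H(t)Y(t),\qquad Y(t)\in\mathcal M.\tag{1.2}$$

This is the time-dependent variational principle for matrix product states [5, 6], and it underlies the multilayer MCTDH method [19].

Lubich, Rohwedder, Schneider and Vandereycken [12] bounded the curvature of $\mathcal M$ by $48d/\rho$, where $\rho$ is a lower bound for the nonzero singular values of the unfoldings. They deduced quasi-optimality, provided that the exact solution stays within $\rho/(96d)$ of $\mathcal M$, with an amplification factor that is exponential in $d$. Later work gave new curvature estimates [1] and integrators that tolerate small singular values [3, 8]. These results measure errors in norm at a fixed order. They do not cover the infinite lattices that [12] names among its motivations, and two basic questions remain.

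(i) *Does the approximation have a light cone?* Under (1.1), a local disturbance spreads with a speed determined by the interaction strength [11]. Equation (1.2) is nonlinear, its projector depends on the whole tensor, and nonlinear modifications of the Schrödinger equation can transmit signals instantly [4]. Finite speed of propagation is the working assumption behind window methods [14] and parallel implementations [15].

(ii) *What is the approximation for $d=\infty$?* The equations of [5] are derived by cancelling a divergent volume factor. They assume translation invariance and a spectral gap of the transfer operator, whose resolvent they contain. One would like to know whether they describe a limit of (1.2), and whether such a limit exists without these assumptions.

We answer both questions for interactions of finite range and strength $J$ on a tree of bounded degree. In suitable variables, (1.2) is exactly a system of the same range as $H$ (Theorem 3.3). Around a solution whose singular values stay above $\rho$, disturbances spread with speed at most of order

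$$\frac J\rho\quad\text{(fixed finite range)},\qquad\qquad \frac{J}{\rho\,(1+|\log\rho|)}\quad\text{(nearest neighbours)};\tag{1.3}$$

see Theorems 4.2 and 4.3. No decay of correlations is assumed. Both orders in (1.3) are attained by signals of fixed size, the first for range three in the HT format and the second in the TT format (Theorems 6.1 and 6.3). The approximation thus has a light cone, but it can be arbitrarily wider than the physical one.

The upper bounds give existence, uniqueness and convergence at infinite order while the singular values stay uniformly positive (Theorem 5.1). For nearest neighbours we determine, up to logarithms, how fast the singular values may decay at infinity before uniqueness can be lost (Theorems 5.2 and 6.4). Under a gap condition we also obtain a counterpart of the quasi-optimality theorem of [12] for local observables (Theorem 5.3). All of this uses that $H$ is Hermitian, and we do not exclude a loss of rank in finite time.

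Several ingredients are known. Our variables are those of Vidal's canonical form [18], in the inverse version of [15, 16]. Equations for vertex and edge tensors, with effective Hamiltonians that collect the interactions of entire subtrees, appear in [6]; see also the root-independent formulation in [20]. Our gauge extends the constraint operators of MCTDH [2] to the Hamiltonians of subtrees. Locality is suggested by the gate-based algorithm of [18], but the causal speed of that algorithm is inversely proportional to the step size and gives no bound in continuous time. The iteration in Theorem 4.2 is the standard one for classical lattice systems [10, 13]. We know of no earlier proof of a light cone or of an infinite-order limit for (1.2) at general rank.

Section 2 introduces tree tensors and their local data, and Section 3 derives the local system. The light cone estimates are proved in Section 4. Section 5 treats infinite order and approximation properties. Section 6 contains the examples that show sharpness.

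## 2. Tree tensors and their local data

**2.1. Prerequisites.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Inner products are antilinear in the first argument. An operator defined on some factors of a tensor product acts as the identity on the others.

Let $T$ be a finite or infinite tree with at least one edge and with degrees at most $\Delta$, where $\Delta\ge2$. We identify $T$ with its vertex set and write $u\sim v$ for neighbours. A *cell* $\alpha$ is a vertex $v$ or an edge $e=\{v,w\}$, regarded as a subset of $T$. Removing $e$ leaves two *branches*, $T_{vw}\ni v$ and $T_{wv}\ni w$.

Each vertex carries a space $\mathcal V_v=\mathbb C^{n_v}$, and $\mathcal V_X=\bigotimes_{v\in X}\mathcal V_v$ for finite $X$. Each edge carries a rank $k_e$ and two copies $\mathcal E_{vw},\mathcal E_{wv}$ of $\mathbb C^{k_e}$.

**2.2. The HT and TT formats.** For finite $T$, let $\mathcal M$ be the set of $Y\in\mathcal V_T$ whose unfolding across each edge $e$ has rank $k_e$. If $T$ is a path, this is the TT format. If $T$ is a dimension tree with $n_v=1$ at the inner nodes, it is the HT format.

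A *frame* of $Y\in\mathcal M$ is an isometry $U_{vw}:\mathcal E_{vw}\to\mathcal V_{T_{vw}}$ onto the column space of the unfolding with row indices $T_{vw}$. Given frames for all branches, we have for every cell

$$Y=E_\alpha C_\alpha,\qquad C_\alpha=E_\alpha^*Y,\qquad\text{where}\quad E_v=\bigotimes_{u\sim v}U_{uv},\quad E_e=U_{vw}\otimes U_{wv}.\tag{2.1}$$

The tangent space consists of the sums of variations of single components [7, 12, 17]:

$$\mathcal T_Y\mathcal M=\sum_{v\in T}\operatorname{range}E_v.\tag{2.2}$$

A *dynamical approximation* is therefore a $C^1$ curve in $\mathcal M$ with $E_v^*(i\dot Y-HY)=0$ for all $v$. Its norm is constant, and we take it to be one.

**2.3. Local data.** The following definition also applies to infinite trees.

DEFINITION 2.1. *Local data $C=(C_\alpha)$ consist of tensors*

$$C_v\in\mathcal V_v\otimes\bigotimes_{u\sim v}\mathcal E_{uv},\qquad C_e\in\mathcal E_{vw}\otimes\mathcal E_{wv},$$

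*such that the smallest singular value $\sigma_e$ of each matrix $C_e$ is positive. The transfer maps $B_{vw}:\mathcal E_{vw}\to\mathcal V_v\otimes\bigotimes_{u\sim v,\,u\ne w}\mathcal E_{uv}$ are defined by*

$$C_v=B_{vw}C_e,\qquad e=\{v,w\}.\tag{2.3}$$

*The data are canonical if all $B_{vw}$ are isometries and all $C_\alpha$ have norm one.*

If $C_v$ and $C_e$ are read as matrices with column index in $\mathcal E_{wv}$, then $B_{vw}=C_vC_e^{-1}$.

Let $X$ be finite and connected, and let $v\in X$. For $u\in X\setminus\{v\}$, let $u'$ be the neighbour of $u$ in the direction of $v$. We denote by $W_{X,v}$ the product of the maps $B_{uu'}$, applied in order of increasing distance from $v$. For an edge $e=\{v,w\}\subseteq X$ we put

$$W_{X,e}=W_{X,v}B_{vw}=W_{X,w}B_{wv};\tag{2.4}$$

both expressions are the product of all transfer maps in $X$ that point towards $e$. By (2.3), the *window tensor* $Y_X=W_{X,\alpha}C_\alpha$ does not depend on the cell $\alpha\subseteq X$. For an operator $O$ on $\mathcal V_X$ we set

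$$\langle O\rangle_C=\langle Y_X,OY_X\rangle .$$

If $u\notin X$ is adjacent to $x\in X$, then $Y_{X\cup\{u\}}=B_{ux}Y_X$. For canonical data, $\langle O\rangle_C$ is thus unchanged when $X$ is enlarged, and the data define a state of the possibly infinite lattice. If all transfer maps have norm at most one, then

$$\|MY_X\|\le\|MC_{\{u,x\}}\|\qquad\text{for every linear map }M\text{ defined on }\mathcal E_{ux},\tag{2.5}$$

because $Y_X=W_{X,x}B_{xu}C_{\{u,x\}}$ and $W_{X,x}B_{xu}$ acts only on the factor $\mathcal E_{xu}$.

On a finite tree, applying $U_{wv}^*$ to $E_vC_v=E_eC_e$ gives the first of the relations

$$U_{vw}=\Big(\bigotimes_{u\sim v,\,u\ne w}U_{uv}\Big)B_{vw},\qquad E_\alpha=U_{\partial X}W_{X,\alpha}.\tag{2.6}$$

The second follows by iteration. Here $U_{\partial X}$ is the tensor product of the frames $U_{ux}$ with $u\notin X$, $x\in X$. Hence (2.1) assigns canonical data to each normalized $Y\in\mathcal M$. Conversely, canonical data define frames by (2.6) and a normalized tensor $Y=Y_T\in\mathcal M$. In this correspondence $\langle O\rangle_C=\langle Y,OY\rangle$, and $\sigma_e$ is the smallest nonzero singular value of the unfolding across $e$.

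## 3. The dynamical approximation as a local system

**3.1. The local system.** Let $H(t)=\sum_Zh_Z(t)$, where $Z$ runs through the nonempty finite connected subsets of $T$. Each $h_Z(t)$ is Hermitian on $\mathcal V_Z$ and continuous in $t\ge0$. An interaction among arbitrary vertices is assigned to the smallest connected set that contains them. We assume throughout that, for some integer $r\ge1$ and some $J>0$,

$$h_Z=0\ \text{ if }\operatorname{diam}Z>r,\qquad\sum_{Z\ni v,\ |Z|\ge2}|Z|\,\|h_Z(t)\|_2\le J\quad\text{for all }v,t.\tag{3.1}$$

No bound on the one-site terms is needed. The nearest-neighbour case is $r=1$.

For a spin chain with neighbour couplings of norm one, the TT format has $r=1$ and $J=4$. For the HT format we can take $r=3$, $J=8$ on the front-to-back tree. On the balanced tree, with $d$ a power of two, we can take $r=2\log_2d$ and $J=6\log_2d+3$.

DEFINITION 3.1. *The local system is*

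$$i\dot C_\alpha=K_\alpha C_\alpha,\qquad K_\alpha=\sum_{Z\supseteq\alpha}W_{Z,\alpha}^*\,h_Z\,W_{Z,\alpha},\qquad\text{for all cells }\alpha.\tag{3.2}$$

*A canonical solution is a curve of canonical data whose components are $C^1$ and satisfy (3.2).*

The operator $K_\alpha$ is Hermitian and depends only on the data within distance $r$ of $\alpha$. For $e=\{v,w\}$ we split $K_v=F_{vw}+G_{vw}$, where $G_{vw}$ collects the terms with $Z\supseteq e$. The remainder $F_{vw}$ does not act on $\mathcal E_{wv}$.

LEMMA 3.2. *Every solution of (3.2) satisfies*

$$i\dot B_{vw}=F_{vw}B_{vw}+Q_{vw},\qquad Q_{vw}=(I-B_{vw}B_{vw}^*)\,(G_{vw}C_v)\,C_e^{-1}.\tag{3.3}$$

*If it is canonical initially, it remains canonical.*

*Proof.* We drop the index $vw$. By (2.4), the edge equation reads $i\dot C_e=B^*GC_v$. Differentiating (2.3) gives $i\dot BC_e=FBC_e+GC_v-BB^*GC_v$, which is (3.3).

Put $M=(GC_v)C_e^{-1}$ and $D=I-B^*B$. Then (3.3) implies $i\dot D=M^*BD-DB^*M$. This equation is linear and homogeneous in $D$, so $D(0)=0$ implies $D\equiv0$. The norms $\|C_\alpha\|$ are conserved because $K_\alpha$ is Hermitian. $\square$

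**3.2. Equivalence with the tangent space projection.** The usual gauge is $U_{vw}^*\dot U_{vw}=0$. We instead let each frame rotate with the Hamiltonian of its own branch:

$$iU_{vw}^*\dot U_{vw}=U_{vw}^*H_{vw}U_{vw},\qquad H_{vw}=\sum_{Z\subseteq T_{vw}}h_Z.\tag{3.4}$$

Any $C^1$ curve of isometries $\hat U$ can be brought into this gauge without changing its range or initial value. Indeed, take $U=\hat Ug$, where $g(0)=I$ and $i\dot g=(\hat U^*H_{vw}\hat U-i\hat U^*\dot{\hat U})g$. The generator is Hermitian, so $g$ is unitary.

THEOREM 3.3. *Let $T$ be finite. The local data of a dynamical approximation, taken in the gauge (3.4), solve (3.2). Conversely, every canonical solution of (3.2) defines a dynamical approximation.*

*Proof.* Consider any normalized $C^1$ curve in $\mathcal M$ with frames in the gauge (3.4). A connected set that does not contain $\alpha$ lies in exactly one of the branches whose frames form $E_\alpha$. The product rule therefore gives

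$$iE_\alpha^*\dot E_\alpha=\sum_{Z\not\supseteq\alpha}E_\alpha^*h_ZE_\alpha .$$

For $Z\supseteq\alpha$, (2.6) gives $E_\alpha^*h_ZE_\alpha=W_{Z,\alpha}^*h_ZW_{Z,\alpha}$. Differentiating $Y=E_\alpha C_\alpha$, we find that the terms with $Z\not\supseteq\alpha$ cancel:

$$E_\alpha^*(i\dot Y-HY)=i\dot C_\alpha-K_\alpha C_\alpha.\tag{3.5}$$

For a dynamical approximation the left-hand side vanishes at all vertices. It also vanishes at all edges, since $E_e=E_vB_{vw}$.

For the converse it suffices, by (3.5), to check that the frames defined by (2.6) satisfy (3.4). Lemma 3.2 gives $iB_{vw}^*\dot B_{vw}=B_{vw}^*F_{vw}B_{vw}$. By induction on the size of the branch,

$$iU_{vw}^*\dot U_{vw}=B_{vw}^*\Big(\sum_{u\sim v,\,u\ne w}U_{uv}^*H_{uv}U_{uv}+F_{vw}\Big)B_{vw}=U_{vw}^*H_{vw}U_{vw}.\qquad\square$$

On an infinite tree we take (3.2) as the definition of the dynamical approximation. Theorem 5.1 justifies this choice.

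## 4. Light cone estimates

**4.1. Interactions of finite range.** We compare two sets of local data $C$ and $\tilde C$ and put $\delta_\alpha=\|C_\alpha-\tilde C_\alpha\|$. The symbol $\sigma_e$ always refers to $C$.

LEMMA 4.1. *Suppose that all tensors and transfer maps of $C$ and $\tilde C$ have norm at most one. Then, for $e=\{v,w\}$ and for $O$ acting on a finite connected set $X$,*

$$\|B_{vw}-\tilde B_{vw}\|_2\le(\delta_v+\delta_e)/\sigma_e,\tag{4.1}$$

$$\|K_\alpha-\tilde K_\alpha\|_2\le2\sum_{Z\supseteq\alpha}\|h_Z\|_2\sum_{B\text{ factor of }W_{Z,\alpha}}\|B-\tilde B\|_2,\tag{4.2}$$

$$|\langle O\rangle_C-\langle O\rangle_{\tilde C}|\le4|X|\,\|O\|_2\max_{\alpha\subseteq X}\delta_\alpha.\tag{4.3}$$

*Proof.* We have $(B_{vw}-\tilde B_{vw})C_e=C_v-\tilde C_v-\tilde B_{vw}(C_e-\tilde C_e)$. This tensor has norm at most $\delta_v+\delta_e$, which proves (4.1). Exchanging one factor at a time gives (4.2).

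For (4.3) we build up $X$ one vertex at a time, using

$$Y_{X'\cup\{u\}}-\tilde Y_{X'\cup\{u\}}=(B_{ux}-\tilde B_{ux})Y_{X'}+\tilde B_{ux}(Y_{X'}-\tilde Y_{X'}).$$

By (2.5), the first term has norm at most $\delta_u+\delta_{\{u,x\}}$. Hence $\|Y_X-\tilde Y_X\|\le2|X|\max_{\alpha\subseteq X}\delta_\alpha$, and (4.3) follows. $\square$

Let $\partial^+$ denote the upper right Dini derivative. If $i\dot x=Kx+g$ with $K$ Hermitian, then $\partial^+\|x\|\le\|g\|$. By unitary invariance this also holds for matrices in the spectral norm. Two canonical solutions therefore satisfy

$$\partial^+\delta_\alpha\le\|K_\alpha-\tilde K_\alpha\|_2.\tag{4.4}$$

Fix a vertex $o$, let $\Lambda_m$ be the ball of radius $m$ around it, and put $D_m=\max_{\alpha\subseteq\Lambda_m}\delta_\alpha$. Consider two problems satisfying (3.1), possibly on different trees. We say that they *coincide on* $\Lambda_R$ if they share this ball and the edges leaving it, the dimensions $n_v$ and $k_e$ occurring there, and all $h_Z$ with $Z\subseteq\Lambda_R$.

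THEOREM 4.2. *Let $C$ and $\tilde C$ be canonical solutions on $[0,\bar t]$ of two problems that coincide on $\Lambda_R$. Suppose that $\sigma_e(t)\ge\rho>0$ for $e\subseteq\Lambda_R$ and $t\le\bar t$. Then, for $0\le m\le R$ and $t\le\bar t$,*

$$D_m(t)\le \mathrm e^{\beta t}D_R(0)+2\,\frac{(\beta t)^N}{N!},\qquad\beta=\frac{4J}\rho,\quad N=\Big\lfloor\frac{R-m}r\Big\rfloor .$$

*Proof.* Let $m+r\le R$ and $\alpha\subseteq\Lambda_m$. Every $Z$ that contributes to $K_\alpha$ or $\tilde K_\alpha$ lies in $\Lambda_{m+r}$. The map $W_{Z,\alpha}$ has at most $|Z|$ factors, and none if $|Z|=1$. By (3.1), (4.1) and (4.2),

$$\|K_\alpha-\tilde K_\alpha\|_2\le\beta D_{m+r}.\tag{4.5}$$

Now (4.4) gives $D_m(t)\le D_R(0)+\beta\int_0^tD_{m+r}(s)\,ds$. Iterate this $N$ times and use $D_R\le2$. $\square$

By (4.3), a change of the Hamiltonian or of the initial data outside $\Lambda_R$ has an exponentially small effect on observables near $o$ until a time of order $\rho R/(rJ)$. No uniform lower bound on the singular values of $\tilde C$ is required.

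**4.2. Nearest-neighbour interactions.** For $r=1$, transport and amplification can be separated. If the transfer maps pointing towards $o$ are measured in the spectral norm, only the amplification involves $\rho$.

THEOREM 4.3. *In the situation of Theorem 4.2, let $r=1$ and $D_R(0)=0$. Then, for $1\le m<R$ and $N=R-m$,*

$$D_m(t)\le3\,\mathrm e^{9Jt/\rho}\,\frac{(Jt)^N}{N!}.\tag{4.6}$$

*In particular,*

$$D_m(t)\le3\,\mathrm e^{-N}\qquad\text{if}\quad N\ge\frac{21\,Jt}{\rho\,(1+|\log\rho|)}.\tag{4.7}$$

*Proof.* (a) Root the tree at $o$. For $v\ne o$ with father $p$ and $e=\{v,p\}$, define

$$a_v=\|B_{vp}-\tilde B_{vp}\|_2,\qquad b_v=\frac{\delta_p+\delta_e}\rho,\qquad z_m=\max_{v\in\Lambda_m\setminus\{o\}}\max(a_v,4b_v).$$

Note that $a_v\le2$ and $\rho\le1$. By (3.1), the norms of the edge interactions at any vertex sum to at most $J/2$. From (4.1) and (2.3),

$$\|B_{pv}-\tilde B_{pv}\|_2\le b_v,\qquad\delta_v\le a_v+\rho b_v.\tag{4.8}$$

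In particular $D_m\le\frac54z_m$. Since $z_m$ is a maximum of finitely many continuous functions, $\partial^+z_m$ is bounded by the Dini derivatives of those that attain the maximum.

(b) Let $v\in\Lambda_m\setminus\{o\}$. The operator $K_p$ involves the transfer maps into $p$. Those from the sons of $p$ differ between the two solutions by at most $z_m$. The one from the father of $p$, if there is one, differs by at most $b_p\le z_m$. Hence (4.2) gives

$$\|K_p-\tilde K_p\|_2\le Jz_m,\qquad\|K_e-\tilde K_e\|_2\le J(a_v+b_v)\le\tfrac54Jz_m.$$

By (4.4), $\partial^+(4b_v)\le9Jz_m/\rho$.

(c) Suppose that $a_v=z_m$ at the time considered. Then $4b_v\le2$, so $\delta_e\le\rho/2$ and $\|\tilde C_e^{-1}\|_2\le2/\rho$. We use (3.3) for $B=B_{vp}$, where now

$$F=h_{\{v\}}+\sum_{u\text{ son of }v}B_{uv}^*h_{\{u,v\}}B_{uv},\qquad G=B_{pv}^*h_eB_{pv}.$$

It gives $\partial^+a_v\le\|F-\tilde F\|_2+\|Q-\tilde Q\|_2$. The first term is at most $J\min(z_{m+1},2)$. For the second, write

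$$\begin{aligned}Q-\tilde Q={}&(\tilde B\tilde B^*-BB^*)(GC_v)C_e^{-1}+(I-\tilde B\tilde B^*)(GC_v-\tilde G\tilde C_v)C_e^{-1}\\&+(I-\tilde B\tilde B^*)(\tilde G\tilde C_v)\,C_e^{-1}(\tilde C_e-C_e)\tilde C_e^{-1}.\end{aligned}$$

We have $\|G\|_2,\|\tilde G\|_2\le J/2$ and $\|G-\tilde G\|_2\le Jb_v$. With (4.8), the three terms are bounded by $J/\rho$ times $a_v$, $\frac12a_v+\frac32b_v$ and $b_v$, respectively. Thus $\|Q-\tilde Q\|_2\le3Jz_m/\rho$.

(d) Parts (b) and (c) show that

$$\partial^+z_m\le\frac{9J}\rho\,z_m+J\min(z_{m+1},2),\qquad z_m(0)=0,\qquad1\le m<R.$$

Downward induction from $m=R-1$ gives $\mathrm e^{-9Jt/\rho}z_m(t)\le2(Jt)^N/N!$, and (4.6) follows.

(e) Put $\ell=1+|\log\rho|$ and $\kappa=21/(\rho\ell)$, and let $N\ge\kappa Jt$. Since $N!\ge(N/\mathrm e)^N$, the bound (4.6) is at most $3\exp\big(N(3\ell/7+1-\log\kappa)\big)$. Finally, $\log\kappa=\log21+\ell-1-\log\ell\ge2+\ell/2$. This proves (4.7). $\square$

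## 5. Infinite order and approximation properties

**5.1. Existence, uniqueness and convergence.**

THEOREM 5.1. *Let $T$ be finite or infinite, assume (3.1), and let $C(0)$ be canonical with $\rho_0=\inf_e\sigma_e(0)>0$.*

(i) *There are $t_*\in[2\rho_0/J,\infty]$ and a canonical solution $C$ on $[0,t_*)$ with $\inf_e\sigma_e(t)>0$. If $t_*<\infty$, this infimum tends to zero as $t\to t_*$. Every canonical solution with the same initial value agrees with $C$ for $t<t_*$.*

(ii) *Let $\bar t<t_*$, and let $Y^{(n)}$ be dynamical approximations on finite trees that exist on $[0,\bar t]$. Suppose that, for each $R$, their problems coincide with the given one on $\Lambda_R$ for all large $n$. Suppose also that $C^{(n)}_\alpha(0)\to C_\alpha(0)$ for every cell, for some choice of frames. Then, for every $O$ acting on finitely many vertices,*

$$\langle Y^{(n)}(t),OY^{(n)}(t)\rangle\to\langle O\rangle_{C(t)}\qquad\text{uniformly on }[0,\bar t].$$

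*Proof.* (i) Let $g_v$ solve $i\dot g_v=h_{\{v\}}g_v$, $g_v(0)=I$. Replacing $C_v$ by $g_v^*C_v$ removes the one-site terms and conjugates the other $h_Z$ by unitaries. We may therefore assume that there are no one-site terms.

Consider the ball of radius $\rho_0/4$ around $C(0)$ in the norm $\sup_\alpha\|C_\alpha\|$. On it, $\|C_e^{-1}\|_2\le2/\rho_0$ and $\|C_\alpha\|\le2$. The number of factors of $W_{Z,\alpha}$ is bounded in terms of $\Delta$ and $r$. Hence the right-hand side of (3.2) is bounded and Lipschitz on this ball, with constants depending only on $\rho_0,J,\Delta,r$. Picard iteration with componentwise integrals yields a solution on an interval whose length depends only on these numbers. It is canonical by Lemma 3.2.

Since $\|\dot C_e\|\le J/2$, the function $\inf_e\sigma_e(t)$ is Lipschitz with constant $J/2$. Continuation gives the assertions on $t_*$. Uniqueness follows from Theorem 4.2 by letting $R\to\infty$.

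(ii) By Theorem 3.3, the $Y^{(n)}$ define canonical solutions $C^{(n)}$. Apply Theorem 4.2 with $\tilde C=C^{(n)}$, let first $n\to\infty$ and then $R\to\infty$, and use (4.3). $\square$

An approximating sequence is given by the window tensors $Y_{\Lambda_{R+1}}(0)$, with the outer bond spaces absorbed into the boundary vertices and with the interactions contained in $\Lambda_{R+1}$. By (i), their dynamical approximations exist at least for $t<2\rho_0/J$. As long as they exist and $t<t_*$, Theorem 4.2 shows that they converge faster than exponentially in $R$.

REMARK 1. (*Uniform matrix product states*) Let $T=\mathbb Z$ and $r=1$, with translation invariant Hamiltonian and initial data. By uniqueness, (3.2) reduces to two equations, one for a vertex and one for an edge. For $L=B_{v,v+1}$, equation (3.3) reads $i\dot L=FL+Q$.

Suppose that $1$ is a simple eigenvalue of the transfer operator $M\mapsto L^*(M\otimes I)L$. Then there are a Hermitian $M$ and a real $\omega$ with $M-L^*(M\otimes I)L=L^*FL-\omega I$. A change of bond basis generated by $M$, together with a phase generated by $\omega$, adds $(M\otimes I)L-LM-\omega L$ to the right-hand side. The result is

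$$i\dot L=(I-LL^*)(F+M\otimes I)L+Q,$$

which is the equation of [5] in left-orthonormal form. That equation therefore describes the limit in Theorem 5.1. The resolvent of the transfer operator only serves to fix a gauge, and (3.2) remains regular when the spectral gap closes.

For nearest neighbours, uniqueness does not need a uniform bound on the singular values.

THEOREM 5.2. *Let $T$ be infinite and $r=1$. Let $C$ be a canonical solution on $[0,\bar t]$, and let $\sigma(R)$ be the minimum of $\sigma_e(t)$ over $e\subseteq\Lambda_R$ and $t\le\bar t$. If*

$$\limsup_{R\to\infty}R\,\sigma(R)\,(1+|\log\sigma(R)|)=\infty,$$

*in particular if $\sigma(R)\ge c/R$ for some $c>0$, then $C$ is the only canonical solution with its initial value.*

*Proof.* For fixed $m$, the condition in (4.7) holds with $\rho=\sigma(R)$ and $t=\bar t$ for arbitrarily large $R$. Hence $D_m=0$. $\square$

**5.2. The error in local observables.** We now compare with the exact solution of (1.1) on a finite tree. Let $s_{e,1}(t)\ge s_{e,2}(t)\ge\cdots$ be the singular values of the unfolding of $A(t)$ across $e$, and let

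$$\varepsilon(t)=\max_e\Big(\sum_{j>k_e}s_{e,j}(t)^2\Big)^{1/2}.$$

This quantity never exceeds the best-approximation error in $\mathcal M$. Being a maximum over the edges, it does not accumulate with $d$.

THEOREM 5.3. *Let $T$ be finite and let $Y(0)=A(0)\in\mathcal M$ have norm one. Suppose that $s_{e,k_e}(t)\ge\rho$ for all $e$ and that $\varepsilon(t)\le\rho/2$, for $t\le\bar t$. Put*

$$\eta(t)=\Delta\beta\int_0^t\mathrm e^{\beta(t-s)}\varepsilon(s)\,ds,\qquad\beta=4J/\rho.$$

*For $t\le\bar t$ and as long as $\eta(t)\le\rho/2$, the dynamical approximation exists, and every $O$ acting on a connected set $X$ satisfies*

$$|\langle Y,OY\rangle-\langle A,OA\rangle|\le|X|\,\|O\|_2\,\big(2\sqrt\Delta\,\varepsilon(t)+4\eta(t)\big).$$

*Proof.* We extract local data from $A$ and show that they solve (3.2) up to a small defect.

(a) Let $\Pi_{vw}$ project onto the dominant $k_e$-dimensional singular subspace of $A$ in $\mathcal V_{T_{vw}}$. By the gap it is $C^1$ in $t$. Choose isometries $U_{vw}$ onto these subspaces in the gauge (3.4). Define $E_\alpha$ as in (2.1) and put $C_\alpha=E_\alpha^*A$. The singular value decomposition gives

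$$U_{wv}^*A=U_{vw}C_e,\qquad\sigma_e\ge\rho,\qquad\|(I-\Pi_{vw})A\|\le\varepsilon.\tag{5.1}$$

Thus $B_{vw}=(\bigotimes_{u\ne w}U_{uv})^*U_{vw}$, which has norm at most one. Projectors of disjoint branches commute, so $\|A-E_\alpha C_\alpha\|\le\sqrt\Delta\,\varepsilon$.

The first relation in (2.6) now has the remainder $\Gamma_{vw}=(I-\prod_{u\ne w}\Pi_{uv})U_{vw}$. By (5.1), $\|\Gamma_{vw}C_e\|\le\sqrt\Delta\,\varepsilon$, and hence $\|\Gamma_{vw}\|_2\le\sqrt\Delta\,\varepsilon/\rho$. Adding one vertex at a time, and using (2.5) for the second bound, we obtain

$$\|E_\alpha-U_{\partial Z}W_{Z,\alpha}\|_2\le|Z|\sqrt\Delta\,\varepsilon/\rho,\qquad\|A-U_{\partial X}Y_X\|\le|X|\sqrt\Delta\,\varepsilon,\tag{5.2}$$

where $Y_X$ is the window tensor of $C$.

(b) Put $R_{vw}=i\dot U_{vw}-H_{vw}U_{vw}$. The gauge means that $\Pi_{vw}R_{vw}=0$, so $\|R_{vw}^*A\|\le\varepsilon\|R_{vw}\|_2$. Differentiating the identity in (5.1) and applying $I-\Pi_{vw}$ yields

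$$R_{vw}C_e=(I-\Pi_{vw})\Big(U_{wv}^*\sum_{Z\supseteq e}h_ZA-R_{wv}^*A\Big).$$

Therefore $\rho\|R_{vw}\|_2\le J/2+\varepsilon\|R_{wv}\|_2$. Together with the same inequality for $wv$, this gives $\|R_{vw}\|_2\le J/\rho$.

(c) Differentiating $C_\alpha=E_\alpha^*A$ shows that $i\dot C_\alpha$ equals $\sum_{Z\supseteq\alpha}E_\alpha^*h_ZA$ plus at most $\Delta$ terms, one for each frame. By (b), each of these has norm at most $J\varepsilon/\rho$. By (a),

$$\|E_\alpha^*h_ZA-W_{Z,\alpha}^*h_ZW_{Z,\alpha}C_\alpha\|\le\|h_Z\|_2\sqrt\Delta\,\varepsilon\,(1+2|Z|/\rho),$$

and the left-hand side vanishes if $|Z|=1$. Summing over $Z$,

$$\|i\dot C_\alpha-K_\alpha C_\alpha\|\le(\Delta+\tfrac52\sqrt\Delta)J\varepsilon/\rho\le\Delta\beta\varepsilon.$$

(d) Let $\tilde C$ be the canonical solution with $\tilde C(0)=C(0)$, which represents $Y$, and let $D=\max_\alpha\delta_\alpha$. Adding the defect to (4.4) and estimating as in (4.5), we get $\partial^+D\le\beta D+\Delta\beta\varepsilon$. Hence $D\le\eta$. While $\eta\le\rho/2$, the singular values of all $\tilde C_e$ stay above $\rho/2$, so $\tilde C$ continues to exist. The assertion follows from (4.3) and the second bound in (5.2). $\square$

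In [12, Theorem 5.3] the growth rate is proportional to $d\mu/\rho$, where $\mu$ bounds $\|HY\|$. For a spin chain with bounded couplings, the rate here is $O(1/\rho)$ in the TT format and $O(\log d/\rho)$ in the balanced HT format.

## 6. Sharpness and limitations

An experiment in [12, Section 7.4] shows the dynamical approximation following a wrong branch of singular values. We use an unstable form of this effect. A singular vector of weight $\rho$ that is orthogonal to the direction of growth misses that growth, but a small tilt of it is amplified at a rate of order $1/\rho$. We let each such instability trigger the next.

Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^3$. Put $q=\mathbf e_2\mathbf e_2^*$ and $u(\theta)=\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_2$, and let $u'$ be the derivative of $u$ with respect to $\theta$. A subscript on an operator indicates the site on which it acts.

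**6.1. Example 1: Speed $1/\rho$ in the HT format.** Take the front-to-back dimension tree, with inner nodes $\{j,\dots,d\}$, mode sizes 3 and all ranks equal to 2. Let

$$H=\sum_{j=1}^{d-1}x_jx_{j+1},\qquad x=\mathbf e_0\mathbf e_2^*+\mathbf e_2\mathbf e_0^*,$$

so that $r=3$ and $J=8$. The terms of $H$ commute, and the exact flow transports nothing beyond adjacent sites.

THEOREM 6.1. *Let $3\le d\le1/(64\rho)$. There are two initial values, differing by a unitary on site $d$, whose dynamical approximations exist on $[0,\frac14]$ with all $\sigma_e\ge\rho$, and whose expectation values of $q_1$ at $t=\frac14$ differ by at least $1/600$.*

*Proof.* (a) Let $S$ be the operator on $\mathbb C^2$ that exchanges $|0\rangle$ and $|1\rangle$. We make the ansatz

$$Y=(U_1\otimes\cdots\otimes U_d)\Phi,\qquad U_j=\big(\mathbf e_0,\ u(\theta_j)\big),\qquad\Phi=\prod_{j=1}^{d-1}\exp(-i\phi_jS_jS_{j+1})\,|0\cdots0\rangle,$$

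and set $\phi_0=\phi_d=0$. The tangent space is contained in the sum of the range of $\bigotimes_jU_j$ and the variations in which one $U_j$ is replaced by $u'(\theta_j)\langle0|$ or $u'(\theta_j)\langle1|$.

We have $U_j^*\dot U_j=0$ and $U_j^*xU_j=\sin\theta_j\,S$. The residual $i\dot Y-HY$ is therefore orthogonal to the range of $\bigotimes_jU_j$ if

$$\dot\phi_j=\sin\theta_j\sin\theta_{j+1}.\tag{6.1}$$

Fix $j$, and write $\Phi=|0\rangle_j\otimes\Phi_0+|1\rangle_j\otimes\Phi_1$. The remaining conditions require that

$$i\dot\theta_j\Phi_1-\cos\theta_j\,(\sin\theta_{j-1}S_{j-1}+\sin\theta_{j+1}S_{j+1})\Phi_0\tag{6.2}$$

be orthogonal to $\Phi_0$ and $\Phi_1$. Terms referring to the sites $0$ and $d+1$ are omitted. With $c_-,s_-$ the cosine and sine of $\phi_{j-1}$, and $c_+,s_+$ those of $\phi_j$,

$$\Phi_0=(c_-c_+-s_-s_+S_{j-1}S_{j+1})\chi,\qquad\Phi_1=-i(s_-c_+S_{j-1}+c_-s_+S_{j+1})\chi.$$

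Here $\chi$ is a unit vector with an even number of ones on each side of $j$. The four vectors $\chi$, $S_{j\pm1}\chi$, $S_{j-1}S_{j+1}\chi$ are thus orthonormal. It follows that (6.2) is always orthogonal to $\Phi_0$. It is orthogonal to $\Phi_1$ if

$$2\nu_j\dot\theta_j=\cos\theta_j\big(\sin\theta_{j+1}\sin2\phi_j\cos2\phi_{j-1}+\sin\theta_{j-1}\sin2\phi_{j-1}\cos2\phi_j\big),\tag{6.3}$$

where $\nu_j=\|\Phi_1\|^2=\frac12(1-\cos2\phi_{j-1}\cos2\phi_j)$. Equations (6.1) and (6.3) conserve $\nu_j\cos^2\theta_j$.

(b) Start from $\phi_j=\gamma:=\arcsin\rho$ and $\theta_j=0$ for $1\le j<d$. If $\theta_d(0)=0$, the solution is stationary and $\langle Y,q_1Y\rangle=0$.

Now let $\theta_d(0)=\pi/4$. For $t\le\frac14$ the solution stays in the region $0\le\theta_j\le\pi/2$, $\gamma\le\phi_j\le\gamma+t$, because the vector field is smooth there and does not point outwards. In this region all angles are nondecreasing and $\cos2\phi_j\ge0.8$. The singular values are $\cos\phi_j,\sin\phi_j$ across the cut between sites $j$ and $j+1$, and $\sqrt{\nu_j},\sqrt{1-\nu_j}$ at leaf $j$. All of them are at least $\rho$.

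Let $j<d$ and suppose that $\theta_{j+1}\ge\pi/4\ge\theta_j$. The conservation law gives $\nu_j\le2\nu_j(0)\le\sin^22\gamma$. By (6.3),

$$\dot\theta_j\ge\frac{0.4\sin2\gamma}{2\sin^22\gamma}\ge\frac1{10\rho}.$$

By induction, $\theta_j\ge\pi/4$ from time $8\rho(d-j)\le\frac18$ on. Then (6.1) gives $\phi_1(\frac14)\ge\frac1{16}$, and so $\langle Y,q_1Y\rangle=\sin^2\theta_1\sin^2\phi_1\ge1/600$ at $t=\frac14$. $\square$

**6.2. Example 2: Speed $1/(\rho|\log\rho|)$ in the TT format.** Take a path with $2N$ sites, mode sizes 3 and ranks $(2,1,2,\dots,1,2)$. With $\mathbf e_{aa}=\mathbf e_a\otimes\mathbf e_a$, put

$$g=i(\mathbf e_{22}\mathbf e_{00}^*-\mathbf e_{00}\mathbf e_{22}^*),\qquad p=i(\mathbf e_2\mathbf e_1^*-\mathbf e_1\mathbf e_2^*),$$

$$H_\lambda=\sum_{j=1}^Ng_{2j-1,2j}+\sum_{j=1}^{N-1}p_{2j}\,q_{2j+1}+\lambda p_{2N}.\tag{6.4}$$

Here $r=1$ and $J=4$. Given $\frac14\ge\rho_1\ge\rho_2\ge\cdots>0$, we make the ansatz

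$$Y=\psi_1\otimes\cdots\otimes\psi_N,\qquad\psi_j=c_j\mathbf e_{00}+\xi_j\otimes u(\theta_j),$$

with $\xi_j=\rho_j\mathbf e_1+y_j\mathbf e_2$ and $c_j=(1-\rho_j^2-y_j^2)^{1/2}$. Tangent vectors are sums of variations of single factors $\psi_j$. Such a variation is orthogonal to $\xi_j^\perp\otimes u'(\theta_j)$, where $\xi_j^\perp=\rho_j\mathbf e_2-y_j\mathbf e_1$.

Put $f_j=y_{j+1}^2$ for $j<N$ and $f_N=\lambda$. The tensor $p_{2j}(q_{2j+1}-f_j)Y$ is normal to $\mathcal M$, since two of its factors are orthogonal to $\psi_j$ and $\psi_{j+1}$, respectively. So $Y$ is a dynamical approximation if each $\dot\psi_j+i(g+f_jp_{2j})\psi_j$ is a multiple of $\xi_j^\perp\otimes u'(\theta_j)$. Without the index $j$, this vector equals

$$(\dot c+y\sin\theta)\,\mathbf e_{00}+(\dot y-c\sin\theta)\,\mathbf e_2\otimes u+\big((\dot\theta-f)\xi-c\cos\theta\,\mathbf e_2\big)\otimes u'.$$

Since $c\dot c=-y\dot y$, it suffices that each pair solves

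$$\dot y=c\sin\theta,\qquad\dot\theta=\frac{c\,y\cos\theta}{\rho^2+y^2}+f,\qquad c=(1-\rho^2-y^2)^{1/2}.\tag{6.5}$$

We always start from $y(0)=\theta(0)=0$.

LEMMA 6.2. *Let $0<\rho\le\frac14$, and let $f:[0,\frac12]\to[0,\frac14]$ be continuous. The solution of (6.5) exists on $[0,\frac12]$, with $0\le y\le t$ and $c\ge0.8$. If $f\ge\zeta^2>0$ on $[t_0,\frac12]$, then*

$$y(t)\ge\tfrac12(t-t')\quad\text{for }t'\le t\le\tfrac12,\qquad t'=t_0+4\rho\log\frac1{\rho\zeta^2}.$$

*Proof.* From $|\dot y|\le1$ we get $|y|\le t$, $c\ge0.8$, and existence. The region $y\ge0$, $0\le\theta\le\pi/2+t/4$ is positively invariant, since the vector field is Lipschitz and does not point outwards. In this region $\min(\theta,\pi/2)$ is nondecreasing.

With $s=(\rho^2+y^2)^{1/2}$ we compute $\frac d{dt}(s\cos\theta)=-fs\sin\theta\le0$, so $s\cos\theta\le\rho$. As long as $\theta\le\pi/4$, we therefore have $y\le\rho$, and (6.5) gives

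$$\dot y\ge0.7\,\theta,\qquad\dot\theta\ge y/(4\rho^2)+f.$$

Thus $w=\theta+y/\rho$ satisfies $w<2$ and $\dot w\ge w/(4\rho)+f$.

Assume $t'\le\frac12$. If $\theta(t')<\pi/4$, these inequalities hold on $[t_0,t']$ and give $w(t')\ge4-4\rho\zeta^2>2$, a contradiction. Hence $\pi/4\le\theta\le3\pi/4$ on $[t',\frac12]$, and there $\dot y\ge\frac12$. $\square$

THEOREM 6.3. *Suppose that*

$$\sum_{j=1}^N\rho_j\,|\log\rho_{j+1}|\le\frac1{56}.\tag{6.6}$$

*The dynamical approximations for (6.4) with $\lambda=0$ and with $\lambda=\rho_{N+1}^2$, both started from $y_j=\theta_j=0$, exist on $[0,\frac12]$. They satisfy $\sigma_e\ge\rho_j$ within pair $j$ and $\sigma_e=1$ between pairs. At $t=\frac12$, the expectation value of $q_1$ is zero for the first and at least $1/64$ for the second.*

*Proof.* For $\lambda=0$ the solution is stationary. For $\lambda=\rho_{N+1}^2$ we solve (6.5) successively for $j=N,\dots,1$, using Lemma 6.2. The singular values within pair $j$ are $c_j\ge0.8$ and $\|\xi_j\|\ge\rho_j$.

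Put $t_{N+1}=0$ and $t_j=t_{j+1}+14\rho_j|\log\rho_{j+1}|$, so that $t_1\le\frac14$. Suppose that $f_j\ge\rho_{j+1}^2$ from time $t_{j+1}$ on, as is the case for $j=N$. Then Lemma 6.2 applies with $t'\le t_j-2\rho_j$ and gives

$$y_j(t)\ge\rho_j+\tfrac12(t-t_j)\qquad\text{for }t_j\le t\le\tfrac12.$$

In particular $f_{j-1}\ge\rho_j^2$ from time $t_j$ on. By induction $y_1(\frac12)\ge\frac18$, and $\langle Y,q_1Y\rangle=y_1^2$. $\square$

For $\rho_j\equiv\rho$, condition (6.6) reads $N\le1/(56\rho|\log\rho|)$. A signal of fixed size then crosses all $2N$ sites in time $\frac12$. This matches (4.7) up to a constant factor.

The same construction sends a signal in from infinity, which shows that the rate $1/R$ in Theorem 5.2 is sharp up to logarithms.

THEOREM 6.4. *On the half-infinite path with mode sizes 3, there is a time-independent nearest-neighbour Hamiltonian with $J=4$ that has two canonical solutions on $[0,\frac12]$ with the same initial value and different expectation values of $q_1$. Both satisfy $\sigma(R)\ge c/(R\log^3(R+1))$ for some $c>0$.*

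*Proof.* Take (6.4) with $N=\infty$ and without the last term, and let $\rho_j=c/(j\log^3(j+1))$. For small $c$, (6.6) holds for every $N$. Consider the solutions of Theorem 6.3 with $\lambda=\rho_{N+1}^2$. By Theorem 3.3 they define canonical solutions, whose initial data in each pair can be chosen independently of $N$.

These solutions satisfy $\|\dot C_\alpha\|\le2$, and $\sigma_e$ is bounded below at each edge uniformly in $N$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges uniformly in time at every cell. Each equation of (3.2) involves only finitely many cells, so the limit is a canonical solution on the infinite path. It has $\langle q_1\rangle\ge1/64$ at $t=\frac12$. The same argument with $\lambda=0$ gives a solution with the same initial value and $\langle q_1\rangle=0$. $\square$

**6.3. Example 3: Balanced trees.** The light cone refers to the tree, which need not reflect distances in the physical lattice. Take the balanced HT tree for a chain of $d$ qubits, where $d\ge8$ is a power of two. Consider the sites $a=d/4$, $a'=a+1$, $b=d/2$ and $b'=b+1$.

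Let $Y(0)$ be one half of the sum of the four basis tensors that have a single one, located at one of these sites. Let $\mathcal M$ be the manifold with the ranks of $Y(0)$. All $\sigma_e$ are at least $\frac12$. Put

$$H=\big(|11\rangle\langle00|+|00\rangle\langle11|\big)_{aa'},\qquad O=i\big(|11\rangle\langle00|-|00\rangle\langle11|\big)_{bb'}.$$

We work in the subspace where all other sites are in the state $|0\rangle$, and group the four sites as $(a',b)$ and $(a,b')$. Let $\mathcal U=\operatorname{span}(|00\rangle,|10\rangle+|01\rangle)$. The nodes $\{a',\dots,b\}$ and $\{1,\dots,b\}$ contribute $\mathbb C^4\otimes\mathcal U$ and $\mathcal U\otimes\mathbb C^4$ to (2.2). The space $\mathcal U^\perp\otimes\mathcal U^\perp$ is normal to $\mathcal M$, because the rank across the edge between these two nodes is fixed.

With $\omega=|10\rangle-|01\rangle$ and $\nu=\frac14(|11\rangle\otimes\omega+\omega\otimes|11\rangle)$, we find at $t=0$

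$$(I-P_Y)HY=\nu,\qquad(I-P_Y)OY=-i\nu,\qquad\|\nu\|^2=\tfrac14.$$

Since $H$ and $O$ commute,

$$\frac d{dt}\langle Y,OY\rangle\Big|_{t=0}=2\operatorname{Re}\langle OY,i(I-P_Y)HY\rangle=-\tfrac12 .$$

For the exact solution this derivative is zero. In the balanced HT format, an interaction can thus change an observable $d/4-1$ sites away at a rate independent of $d$, even for well-conditioned data. In the TT format this cannot happen when $d\ge16$, since by (3.2) the interaction does not enter the equations for the cells in $\{b,b'\}$.
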